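# Square Roots in the Mirror: The Optimal Error of Multi-Epoch Differentially Private SGD When the Noise Buffer Leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization mechanisms such as the Banded Inverse Square Root (BISR) keep a buffer of past noise. A single look at this buffer, for instance in a training checkpoint, voids their privacy guarantee. We determine what it costs to tolerate such leaks. For $n$ steps, $k$ epochs and $m\ge1$ unannounced leaks at least $g$ steps apart, the optimal error is
$$\Theta\Big(\sqrt k\log n+k+\sqrt{\min(m-1,k)\,n/g}\Big).$$
For $n/\log^2n\ll g\le n/k$ and large model dimension, we also find the leading constant: the optimum is $(1+o(1))\sqrt{k+\min(m,k)}\,\ln(n)/\pi$. Each of the first $k$ leaks therefore costs as much as one more epoch. The lower bounds hold for all streaming algorithms, including nonlinear and non-Gaussian ones. For fixed $k$ and leaks an epoch apart, the constant is attained by *mirrored BISR*, which has the same output distribution and buffer size as BISR. A second explicit mechanism is optimal in all the regimes above with $O(\log n\log\log n)$ buffers.

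## 1 Introduction

The *matrix factorization mechanism* improves differentially private (DP) training by adding noise that later steps partly cancel (Denisov et al., 2022; Choquette-Choo et al., 2023; Kalinin & Lampert, 2024). Kalinin et al. (2025) showed that the best factorization error for $k$ epochs and $n$ steps is $\Theta(\sqrt k\log n+k)$. They attained this rate with the Banded Inverse Square Root (BISR), which combines each new noise vector with the previous $p-1$ vectors. They also proved that exact streaming multiplication by their correlation matrix requires a buffer of that order. Later work varies the coefficients and stores generator states in place of the vectors (Kalinin et al., 2026a;b).

The buffer is part of the training state, and a run that is to be resumed must save it. For DP-SGD, the model and the momentum are functions of privatized gradients, so exposing them does no harm. The BISR buffer lets an observer remove the noise from a linear combination of all past gradients. This raises the question studied here:

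> *How accurate can multi-epoch training be if privacy must survive leaks of the noise buffer?*

Privacy against an observer of the internal state is called *pan-privacy* (Dwork et al., 2010b). Dwork et al. (2010a) and Chan et al. (2011) gave tree-based counters with polylogarithmic error that survive one intrusion. A standard device in this literature adds noise to an accumulator both when it is opened and when it is released. Applied to each row of a strategy matrix, it handles one leak with a factor $\sqrt2$ in the error and up to $n$ accumulators. At the other extreme, Amin et al. (2020) showed that pure pan-privacy against two arbitrary intrusions is equivalent to sequentially interactive local privacy. Other work protects the state cryptographically (Ball et al., 2024; Feldman et al., 2025). To our knowledge, the optimal constant was unknown even for one epoch and one leak, and so was the dependence on the number of epochs and the spacing of the leaks.

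Our starting point is that, once the state can leak, the covariance of the noise no longer determines privacy. A noise vector protects a gradient only if no leak falls between drawing the vector and reading the gradient. BISR draws all of its noise as late as possible, and reversing its filter draws the same noise earlier. An equal mixture of the two protects the gradients on both sides of a leak.

Our main contributions are:

1. We prove a **lower bound for all streaming algorithms** under repeated participation and repeated leaks (Theorem 2).
2. We introduce **mirroring**, which preserves the output distribution and buffer size of any banded inverse factorization. One leak then raises the sensitivity by a factor of at most $\sqrt2$. For BISR on prefix sums, any number of leaks $8p$ steps apart raises it by a factor of at most $2$ (Theorem 3).
3. We show that **mirrored BISR attains the optimal leading constant**. The true price of one leak is a factor $\sqrt{1+1/k}$ (Corollary 1).
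4. For frequent leaks and for low memory, we give **reversible noise**, which matches the order of the lower bound for all parameters (Theorem 5 and Corollary 2).

## 2 Background

### 2.1 Matrix Factorization

The rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$ are sums of gradients clipped to norm $1$. The SGD iterates are the rows of $AX$, where $A$ is the lower triangular all-ones matrix. Momentum and weight decay are treated in Lemma 2.

Let $\Pi_{k,b}$ be the family of subsets of $[n]$ with at most $k$ elements and pairwise distances at least $b$. We assume $n=kb\ge3$. A matrix $\Delta$ is *admissible* if its rows have norm at most $1$ and vanish outside some set in $\Pi_{k,b}$. Two inputs are neighbors if their difference is admissible.

A factorization $A=BC$ releases $\hat X=X+C^{-1}Z$ with Gaussian $Z$. Its sensitivity and error are
$$\operatorname{sens}_{k,b}(C)=\sup_{\Delta\text{ admissible}}\|C\Delta\|_F,\qquad \mathcal E(B,C)=\tfrac1{\sqrt n}\|B\|_F\operatorname{sens}_{k,b}(C).$$
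Write LTT for the lower triangular Toeplitz matrix with a given first column, and let $r_j=4^{-j}\binom{2j}{j}$. BISR with bandwidth $p\ge2$ is defined by
$$C^{-1}=\operatorname{LTT}(1,-w_1,\dots,-w_{p-1},0,\dots,0)\tag{1}$$
with $w_l=r_{l-1}-r_l$.

### 2.2 Privacy Guarantees

A mechanism is $\mu$-GDP if its outputs on neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ (Dong et al., 2022). This is the exact guarantee of the Gaussian mechanism. We use the following composition theorem, which was also proved by Koskela et al. (2022).

**Theorem 1** (Smith & Thakurta, 2022, Theorem 1). *Suppose an analyst adaptively chooses numbers $\mu_j$ and $\mu_j$-GDP mechanisms, and $\sum_j\mu_j^2\le\mu^2$ always holds. Then the whole interaction is $\mu$-GDP.*

**Leaks.** A *streaming algorithm* starts in a fixed state. At step $t$ it computes a state $s_t$ and an output $\hat x_t$ from $s_{t-1}$, $x_t$ and fresh randomness, and erases everything else. It is *$\mu$-GDP under $(m,g)$-leakage* if the view
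$$\big(\hat X,\ (s_t)_{t\in T}\big)$$
is $\mu$-GDP for every $T\in\Pi_{m,g}$. The algorithm is not told $T$. The observer sees the training state between steps, but not the dataset. The normalized error $\mathcal E$ of such an algorithm is given by
$$\mathcal E^2=\mu^2\sup_{X\in\mathbb R^{n\times d}}\frac1{nd}\,\mathbb E\|A(\hat X-X)\|_F^2 .$$
For a calibrated factorization and $m=0$, this is $\mathcal E(B,C)^2$. Throughout, we write
$$m_1=\min(m,k),\qquad m_2=\min(\lfloor m/2\rfloor,k).$$

The usual implementation of BISR fails for $m=1$. Its buffer after step $t$ contains $z_t$, so the observer can compute
$$(C\hat X)_t-z_t=\sum_{i\le t}C_{t,i}\,x_i .$$
All these coefficients are positive. Changing any one of the first $t$ gradients is thus detectable with certainty.

**Noise schedules.** To record when noise is drawn, we split its covariance over time.

**Definition 1** (Noise Schedule). A *schedule* is a sequence $\Sigma_1,\dots,\Sigma_n$ of positive semidefinite $n\times n$ matrices such that $\Sigma_t$ vanishes in its first $t-1$ rows and columns. Its algorithm has state
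$$H_0=0,\qquad H_t=H_{t-1}+e_tx_t^\top+G_t,$$
where the columns of $G_t$ are fresh independent samples from $\mathcal N(0,\Sigma_t)$. At step $t$ it outputs row $t$ of $H_t$.

The first $t$ rows of $H_t$ are the outputs so far, and the other rows form the buffer. Cutting $[n]$ after each $t\in T$ gives intervals that we call the *windows* of $T$. For an interval $I$, let $\Sigma_I=\sum_{t\in I}\Sigma_t$, and let $\Delta_I$ be $\Delta$ with the rows outside $I$ set to zero. Put $\Sigma=\Sigma_{[n]}$. For $M=FF^\top$, define
$$\operatorname{cost}(V,M)=\min\{\|Y\|_F^2: FY=V\}\in[0,\infty],$$
which does not depend on the choice of $F$.

**Lemma 1** (Privacy of a Schedule). *Suppose that*
$$\operatorname{sens}^2:=\sup_{T\in\Pi_{m,g}}\ \sup_{\Delta\text{ admissible}}\ \sum_{I\text{ window of }T}\operatorname{cost}(\Delta_I,\Sigma_I)\tag{2}$$
*is finite. With its noise multiplied by $\operatorname{sens}/\mu$, the schedule is $\mu$-GDP under $(m,g)$-leakage, even if gradients and leak times are chosen adaptively. Its error satisfies $\mathcal E^2=\operatorname{sens}^2\cdot\operatorname{tr}(A\Sigma A^\top)/n$.*

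Storing only the pending corrections does not repair BISR, or any other factorization that draws column $t$ of a lower triangular $C^{-1}$ at step $t$. The range of $\Sigma_{[1,t]}$ is then spanned by the first $t$ columns of $C^{-1}$. It contains $e_1,\dots,e_t$ for every $t$ only if $C$ is diagonal.

## 3 Mirrored Banded Inverse Square Root Factorization

We begin with the lower bound, then define mirroring, and then show that mirrored BISR meets the bound. Full proofs are in the appendix.

**Theorem 2** (General Lower Bound under Leakage). *Let $m\ge0$, $1\le g\le b$ and $d>\mu^2$. Every streaming algorithm that is $\mu$-GDP under $(m,g)$-leakage satisfies*
$$\mathcal E\ \ge\ \sqrt{1-\frac{\mu^2}{d}}\ \max\left\{\frac{\sqrt{k+m_1}}{\pi}\ln n,\ \ \frac{k}{\sqrt3},\ \ \frac1{16}\sqrt{\frac{m_2\,n}{g}}\right\}.$$

*Proof sketch.* On a random input of large variance, the Doob martingale of the algorithm's error defines a schedule that is nearly as good as the algorithm. In a schedule, a leak after step $t$ forces $x_t$ and $x_{t+1}$ to be protected by independent noise. A participation next to a leak therefore counts twice in the nuclear norm bound, which gives the first term. The second term is present without leaks. Two leaks can isolate any $g$ consecutive steps, so every such block needs noise that is never cancelled. This gives the third term. ∎

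The proof uses only that the KL divergence between neighboring views is at most $\mu^2/2$. It therefore also covers $(\mu^2/2)$-zero-concentrated DP.

**Definition 2** (Mirrored Factorization). Let $Q=C^{-1}$ be lower triangular with $p$ bands. Let $U$ be the upper triangular matrix with positive diagonal and $UU^\top=QQ^\top$. The *mirrored factorization* adds the noise
$$\tfrac1{\sqrt2}(QZ+UZ'),$$
where $Z,Z'$ are independent standard Gaussian matrices. Row $j$ of $Z$ is drawn at step $j$, and row $j$ of $Z'$ at step $\max(1,j-p+1)$.

The matrix $U$ is the Cholesky factor of the banded matrix $QQ^\top$ in reversed index order, so it also has $p$ bands. Noise drawn at step $t$ thus affects only steps $t,\dots,t+p-1$, and the buffer holds $p-1$ vectors. The total covariance is still $QQ^\top$. At a given noise level, the trained models have exactly the same distribution as before.

> **Algorithm 1: Private SGD with a mirrored factorization**
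>
> **Require:** banded matrices $Q,U$ and noise level $\sigma=\operatorname{sens}/\mu$. All pending sums $h_i$ start at zero.
>
> For $t=1,\dots,n$:
> 1. Compute the sum $x_t$ of clipped gradients.
> 2. Select column $t$ of $Q$ and every column $j$ of $U$ with $\max(1,j-p+1)=t$.
> 3. For each selected column $f$, draw $z\sim\mathcal N(0,\frac{\sigma^2}2\mathbb I_d)$, add $f_iz$ to $h_i$ for $t\le i\le\min(n,t+p-1)$, and erase $z$.
> 4. Take an SGD step with $\hat x_t=x_t+h_t$. Erase $x_t$ and $h_t$.

For $p=2$, BISR adds $z_t-\frac12z_{t-1}$. Away from the ends of training, its mirror image adds approximately $z'_t-\frac12z'_{t+1}$, so the cancellation comes before the noise it cancels. Forward and backward realizations of a Gaussian process are classical in stochastic realization theory (Lindquist & Picci, 2015). Mixing the two is a banded counterpart of the twice-perturbed accumulator from pan-privacy.

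If $C^{-1}$ has the form (1) with arbitrary $w_l\ge0$ and $\sum_lw_l<1$, define
$$\bar p=\max\Big\{p,\ \Big\lceil \frac{\sum_l l\,w_l}{1-\sum_l w_l}\Big\rceil\Big\}.$$
For BISR we have $\bar p=p$.

**Theorem 3** (Sensitivity of a Mirrored Factorization).

1. *For every invertible lower triangular $C$ and $m=1$, we have $\operatorname{sens}\le\sqrt2\operatorname{sens}_{k,b}(C)$.*
2. *If $C^{-1}$ is of the form just described and $g\ge8\bar p$, then $\operatorname{sens}\le2\operatorname{sens}_{k,b}(C)$ for every $m$.*

*Proof sketch.* The columns of $U$ hide the gradients before a leak, and the columns of $Q$ hide those after it. Between two leaks, each family loses $p-1$ directions, at opposite ends of the window. A decay estimate shows that the two lost subspaces are far from parallel. ∎

These bounds charge every participation. The next theorem shows that only participations near a leak have to pay.

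**Theorem 4** (Mirrored BISR Approximation Error). *For $36p\le g\le b$ and every $m$, mirrored BISR satisfies*
$$\mathcal E^2\le\Big(k+m_1+10k^2\,2^{-g/(18p)}\Big)\Big(\frac{\ln p}{\pi}+3\Big)\Big(\frac{\ln p}{\pi}+2+\frac np\Big).$$

*Proof sketch.* A participation far from every leak is hidden by both halves of the noise and has its usual cost. One near a leak is hidden by one half and costs twice as much. Each leak is near at most one participation. ∎

Choosing $p$ so that $g/p\to\infty$ and $n/p=o(\ln n)$ gives the following.

**Corollary 1** (Optimized Mirrored BISR Error). *Fix $k$, and let $g\le b$ satisfy $n/g=o(\ln n)$. With $p=\lceil\sqrt{gn/\ln n}\,\rceil$, mirrored BISR has*
$$\mathcal E\le(1+o(1))\,\frac{\sqrt{k+m_1}}{\pi}\ln n .$$

By Theorem 2, this is **optimal among all streaming algorithms, including the constant**, when $\mu^2/d\to0$. For a single leak the separation is irrelevant, so we may take $g=b$. The case $k=1$ shows that no implementation can improve the factor $\sqrt2$ in Theorem 3.

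## 4 From Mirrored BISR to Reversible Noise

Corollary 1 needs a large buffer and widely spaced leaks. We now relax both requirements by using first-order autoregressive processes, whose stationary laws are invariant under time reversal. Their weights come from approximating the square root by a rational function with geometrically spaced poles, an idea that Dvijotham et al. (2024) brought to private counting.

**Definition 3** (Reversible Noise). Put
$$\eta=\frac1{6\ln(en)},\qquad h=\frac1{\ln(1/\eta)},\qquad \mathcal K=\{e^{jh}:j\in\mathbb Z\}\cap[\eta/n,\ 2/\eta].$$
For $\kappa\in\mathcal K$, let $\lambda_\kappa\in(0,1)$ solve $(1-\lambda)^2=\kappa^2\lambda$, and set
$$\zeta^\kappa_0=0,\qquad \zeta^\kappa_t=\lambda_\kappa\zeta^\kappa_{t-1}+\sqrt{\lambda_\kappa}\,z^\kappa_t .$$
The noise at step $t$ is
$$\sum_{\kappa\in\mathcal K}\sqrt{\frac{2h\kappa}{\pi}}\,\big(\zeta^\kappa_t-\zeta^\kappa_{t-1}\big)+\sigma_tz_t,\qquad \sigma_t^2=\sigma^2+\frac{\tau^2}{\min(t,n+1-t)}.$$
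Here $z_t$ and the $z_t^\kappa$ are independent standard Gaussian vectors drawn at step $t$, and
$$\sigma^4=\frac{2k/b+m_2/g}{n(k+m_1)},\qquad\tau^4=\frac{2}{(k+m_1)\ln(en)}.$$

**Theorem 5** (Reversible Noise Approximation Error). *For all $m\ge0$ and $g\ge1$, reversible noise needs $O(\log n\log\log n)$ buffer vectors and satisfies*
$$\mathcal E\le\frac{\sqrt{k+m_1}}{\pi}\ln n+\sqrt{\frac{m_2\,n}{g}}+O\big(k+\sqrt{\ln n}\big).$$

*Proof sketch.* The covariance drawn within any interval dominates, up to a factor $1-3\eta$, the square root of the path Laplacian on that interval. On mean-zero vectors, the inverse of this square root has diagonal at most about $\frac1\pi\ln n$ at the midpoint and twice that elsewhere. The white noise covers the constant direction. ∎

**Corollary 2** (Optimal Error under Leakage). *Let $\mathcal E^*$ be the infimum of $\mathcal E$ over streaming algorithms that are $\mu$-GDP under $(m,g)$-leakage. If $d\ge2\mu^2$, then for all $k,b,m,g$,*
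$$\mathcal E^*=\Theta\Big(\sqrt k\log n+k+\sqrt{m_2\,n/g}\Big).$$
*If moreover $g\le b$, $n/g=o(\ln^2n)$ and $\mu^2/d\to0$, then*
$$\mathcal E^*=(1+o(1))\,\frac{\sqrt{k+m_1}}{\pi}\ln n .$$

*Proof.* For $g\le b$, combine Theorems 2 and 5. The second claim uses $m_2\le k\le n/g$. For $g>b$, the last term of the first claim is at most $k$, so Theorem 2 with $m=0$ suffices. ∎

For fixed $k$, a second leak thus changes the order of the error exactly when the two leaks may be $o(n/\log^2n)$ steps apart. If every state may leak, the optimum is the DP-SGD rate $\Theta(\sqrt{kn})$.

The results extend to the SGD workload $A_{\alpha,\beta}=E_\alpha E_\beta$ with weight decay $\alpha$ and momentum $\beta$, where $E_\gamma=\operatorname{LTT}(1,\gamma,\gamma^2,\dots)$.

**Lemma 2** (Momentum and Weight Decay). *Fix $0\le\beta<1$. For $\alpha=1$, Corollary 2 holds with $\Theta_\beta$ in the first claim and an extra factor $1/(1-\beta)$ in the second. For fixed $0<\alpha<1$ and $d\ge2\mu^2$, we have $\mathcal E^*=\Theta_{\alpha,\beta}(\sqrt k)$ for all $m$ and $g$.*

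## 5 Discussion

Two implementations of the same factorization can produce identically distributed models and still offer very different protection when their state is exposed. Mirroring repairs BISR with one extra Gaussian vector per step on average and no extra buffer. If every checkpoint may leak, one checkpoint per epoch is free up to constants. The third term of Theorem 2 holds even when leaks occur only at the known multiples of $g$, so more frequent checkpoints eventually have an unavoidable cost.

The model assumes erasure and fresh randomness. In particular, a leaked state must not contain a generator seed from which past or future noise can be recomputed. The lower bound concerns worst-case error over all real inputs, which corresponds to unrestricted batch sizes. Our results are theoretical, and we have not run training experiments. The leading constant for frequent leaks and the effect of amplification by subsampling remain open.

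## References

- K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT, 2020.
- M. Ball et al. Secure stateful aggregation: A practical protocol with applications in differentially-private federated learning. arXiv:2410.11368, 2024.
- A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- C. A. Choquette-Choo et al. (Amplified) banded matrix factorization: A unified approach to private training. NeurIPS, 2023.
- S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.
- J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. JRSS B, 2022.
- K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. FOCS, 2024.
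- C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum. Differential privacy under continual observation. STOC, 2010a.
- C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum, S. Yekhanin. Pan-private streaming algorithms. ICS, 2010b.
- V. Feldman, A. McMillan, G. N. Rothblum, K. Talwar. Local pan-privacy for federated analytics. ICML, 2025.
- M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA, 2023.
- N. P. Kalinin, C. H. Lampert. Banded square root matrix factorization for differentially private model training. NeurIPS, 2024.
- N. P. Kalinin, R. McKenna, J. Upadhyay, C. H. Lampert. Back to square roots: An optimal bound on the matrix factorization error for multi-epoch differentially private SGD. arXiv:2505.12128, 2025.
- N. P. Kalinin, R. McKenna, R. Pagh, C. H. Lampert. DP-λCGD: Efficient noise correlation for differentially private model training. arXiv:2601.22334, 2026a.
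- N. P. Kalinin, A. Rehn, J. D. Andersson, A. Honkela, C. H. Lampert. Beyond square roots: A memory-efficient explicit factorization for multi-epoch private learning. arXiv:2605.18379, 2026b.
- A. Koskela, M. Tobaben, A. Honkela. Individual privacy accounting with Gaussian differential privacy. arXiv:2209.15596, 2022.
- A. Lindquist, G. Picci. *Linear Stochastic Systems*. Springer, 2015.
- A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.
- A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.

## Key Inequalities and Relationships

The proofs use the following standard facts. The nuclear norm is written $\|\cdot\|_*$.

- **(K1)** $\operatorname{cost}(V,M)=\sup_W\{2\langle W,V\rangle-\langle W,MW\rangle\}$. *Least squares duality.*
- **(K2)** If $M\succeq\sum_jM_j$, then $\operatorname{cost}(\sum_jV_j,M)\le\sum_j\operatorname{cost}(V_j,M_j)$. *From (K1).*
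- **(K3)** If the cost is finite, then $\|AV\|_*^2\le\operatorname{tr}(AMA^\top)\operatorname{cost}(V,M)$. *From $\|AFY\|_*\le\|AF\|_F\|Y\|_F$.*
- **(K4)** $r_j\le1/\sqrt{\pi j}$ for $j\ge1$. For BISR, $\sum_lw_l=1-r_{p-1}$ and $\sum_ll\,w_l=(p-1)r_{p-1}$. *Wallis' inequality, and induction with $r_l=\frac{2l-1}{2l}r_{l-1}$.*
- **(K5)** The singular values of $A$ are $\big(2\sin\frac{(2j-1)\pi}{4n+2}\big)^{-1}$ for $j\in[n]$. *See Henzinger et al. (2023).*
- **(K6)** The Laplacian of the path on $[\ell]$ has eigenvalues $\omega_j^2$, where $\omega_j=2\sin\frac{\pi j}{2\ell}$ and $0\le j<\ell$. Its unit eigenvectors are the constant vector for $j=0$ and $i\mapsto\sqrt{2/\ell}\cos\frac{\pi j(i-1/2)}\ell$ for $j\ge1$. *Discrete cosine transform.*
- **(K7)** Orthogonal projections satisfy $\|P+P'\|\le1+\|PP'\|$. *Bound the Gram matrix of $[P\ \ P']$ blockwise.*

## A Proofs

### A.1 Schedules and general algorithms

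**Proof of Lemma 1.** The error formula holds because the columns of $\hat X-X$ have covariance $(\operatorname{sens}/\mu)^2\Sigma$.

In the adaptive game there is a hidden bit $\iota$. At step $t$, the adversary submits $x_t^0,x_t^1$, sees the output computed from $x_t^\iota$, and decides whether to read $H_t$. On every run, $\Delta=X^1-X^0$ is admissible and $T\in\Pi_{m,g}$.

Fix the adversary's coins, and let $G$ be a standard Gaussian vector that generates all the noise. After subtracting the known contribution of $X^0$, the adversary sees scalars $o_j=\langle\ell_j,G\rangle+\iota\delta_j$. Each pair $(\ell_j,\delta_j)$ is determined by the earlier observations.

Apply Gram–Schmidt to the $\ell_j$, and the same operations to the $o_j$ and $\delta_j$. Given the past, each nondegenerate step becomes $\iota\mu_j+\mathcal N(0,1)$ with $\mu_j$ known. On every run,
$$\sum_j\mu_j^2=\min\{\|y\|^2:\langle\ell_j,y\rangle=\delta_j\text{ for all }j\}.$$
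The constraints say that, for each window $I$, the noise generated by $y$ during $I$ equals $\Delta_I$. They are feasible because (2) is finite, so degenerate steps reveal nothing. Different windows use different coordinates of $y$. The minimum is therefore $(\mu/\operatorname{sens})^2\sum_I\operatorname{cost}(\Delta_I,\Sigma_I)\le\mu^2$, and Theorem 1 applies. ∎

For $v\in\mathbb R^n$, write $q_T(v)=\sum_I\operatorname{cost}(v_I,\Sigma_I)$, summed over the windows of $T$.

The next lemma builds on two known ideas. Averaging over a wide prior removes the dependence of the noise on the input (Bhaskara et al., 2012), and privacy constrains the covariance of the noise (Nikolov & Tang, 2024). The martingale decomposition is what lets us account for leaks.

**Lemma 3** (Reduction to Schedules). *Let $d>\mu^2$, and let a streaming algorithm be $\mu$-GDP under $(m,g)$-leakage with error $\mathcal E<\infty$. Then there is a schedule with*
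$$\tfrac1n\operatorname{tr}(A\Sigma A^\top)\le\frac{\mathcal E^2}{1-\mu^2/d}$$
*and $q_T(v)\le1$ for all $T\in\Pi_{m,g}$ and all admissible $v\in\mathbb R^n$. The same holds for any invertible workload in place of $A$.*

**Proof.** We may assume that $s_t$ contains $\hat x_1,\dots,\hat x_t$, since this does not change the view.

**Step 1 (A martingale).** Let $X$ have independent $\mathcal N(0,\nu^2)$ entries, run the algorithm on $X$, and define
$$M_t=\mathbb E[\hat X-X\mid x_1,\dots,x_t,\ s_1,\dots,s_t],\qquad 0\le t\le n .$$
The first $t-1$ rows of $D_t=M_t-M_{t-1}$ vanish, and $\mathbb E\|AM_n\|_F^2\le nd\,\mathcal E^2/\mu^2$. Future inputs are independent of the past, and future states depend on the past only through $s_t$. Hence
$$M_t=\phi_t(s_t)-X_{[1,t]}$$
for measurable maps $\phi_t$, with $\phi_0$ constant and $\phi_n(s_n)=\hat X$.

**Step 2 (Privacy of the martingale).** Fix $T$ and an admissible $\Delta$, and put $T'=T\cup\{0,n\}$. The statistic $(\phi_t(s_t)-X_{[1,t]})_{t\in T'}$ is a function of $X$ and the view. Compare its law when the algorithm runs on $X+\Delta$ with its law when the algorithm runs on $X$. By conditioning on $X$ and data processing, the KL divergence is at most $\mu^2/2$.

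In the run on $X+\Delta$, the statistic equals $(M'_t+\Delta_{[1,t]})_{t\in T'}$, where $M'_t=\phi_t(s_t)-(X+\Delta)_{[1,t]}$. The total variation distance between the laws of $M'$ and $M$ is at most that between $X+\Delta$ and $X$. It tends to zero as $\nu\to\infty$.

The martingales $M$ are bounded in $L^2$ uniformly in $\nu$. They therefore converge in law along a sequence $\nu\to\infty$ that does not depend on $T$ or $\Delta$. From now on, $M$ denotes the limit. It is a martingale by uniform integrability. It inherits the vanishing rows and, by Fatou's lemma, the second moment bound. Since KL divergence is weakly lower semicontinuous,
$$\mathrm{KL}\big((M_t+\Delta_{[1,t]})_{t\in T'}\,\big\|\,(M_t)_{t\in T'}\big)\le\mu^2/2.\tag{3}$$

Set $\Sigma_t=\mathbb E[D_tD_t^\top]/d$ and $D_I=\sum_{t\in I}D_t$. This defines a schedule. Orthogonality of martingale increments gives $\Sigma_I=\mathbb E[D_ID_I^\top]/d$ and $\operatorname{tr}(A\Sigma A^\top)\le n\mathcal E^2/\mu^2$.

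**Step 3 (From divergence to covariance).** Fix an admissible $v$ and a vector $u^I\in\mathbb R^n$ for each window $I$. Put
$$W=\sum_ID_I^\top u^I,\qquad a=\sum_I\langle u^I,v_I\rangle,\qquad S=\sum_I\langle u^I,\Sigma_Iu^I\rangle .$$
Then $\mathbb EW=0$ and $\mathbb E\|W\|^2=dS$. For a unit vector $\theta\in\mathbb R^d$, inequality (3) with $\Delta=v\theta^\top$ gives $\mathrm{KL}(W+a\theta\,\|\,W)\le\mu^2/2$.

Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$, independently of $W$. For $\gamma\in\mathbb R$, let
$$\psi(\theta,y)=\gamma\langle\theta,y\rangle-\frac{\gamma^2\|y\|^2}{2d}.$$
Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E_\theta e^{\psi(\theta,y)}\le1$ for every $y$. The Donsker–Varadhan inequality, applied to the laws of $(\theta,W+a\theta)$ and $(\theta,W)$, yields
$$\frac{\mu^2}2\ge\mathbb E\,\psi(\theta,W+a\theta)=\gamma a-\frac{\gamma^2}2\Big(S+\frac{a^2}d\Big).$$
Optimizing over $\gamma$ gives $a^2\le cS$ with $c=\mu^2/(1-\mu^2/d)$. Hence $2a-S\le2\sqrt{cS}-S\le c$. Taking the supremum over the $u^I$ and using (K1) gives $q_T(v)\le c$. Multiplying every $\Sigma_t$ by $c$ completes the proof. ∎

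### A.2 The lower bound

**Proof of Theorem 2.** Take the schedule from Lemma 3 and put $V=\operatorname{tr}(A\Sigma A^\top)/n$. We show that $\sqrt V$ is at least each of the three terms.

Each $q_T$ is finite on the basis vectors. It is therefore a positive semidefinite quadratic form on $\mathbb R^n$, block diagonal with respect to the windows. By (K2), $\operatorname{cost}(v,\Sigma)\le q_T(v)$.

**Step 1 (First term).** Put $e_{n+1}=0$ and $a_t=(e_t+e_{t+1})/2$. Fix $i\in[b]$ and a set $R\subseteq\{0,\dots,k-1\}$ of size $m_1$. Let $t_j=i+jb$ and $T=\{t_j:j\in R\}$. Since $g\le b$, we have $T\in\Pi_{m,g}$.

Averaging $q_T(v)\le1$ over independent signs of the entries of $v$ gives
$$\sum_{j=0}^{k-1}q_T(e_{t_j})\le1,\qquad\sum_{j=0}^{k-1}q_T(e_{t_j+1})\le1 .$$
Convexity gives $q_T(a_t)\le\frac12(q_T(e_t)+q_T(e_{t+1}))$ for every $t$. For $t\in T$ the cross term vanishes, so the factor $\frac12$ becomes $\frac14$. Thus
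$$\sum_{j=0}^{k-1}(1+\mathbb 1_{j\in R})\operatorname{cost}(a_{t_j},\Sigma)\le1 .$$
Average over all choices of $R$ and sum over $i$. For the matrix $D$ with columns $a_1,\dots,a_n$, this gives $(1+m_1/k)\operatorname{cost}(D,\Sigma)\le b$. By (K3),
$$\sqrt V\ge\sqrt{k+m_1}\ \frac{\|AD\|_*}{n}.\tag{4}$$

Now $AD=A-\frac12\mathbb I$. By (K5) and $\sin x\le x$,
$$\frac{\|A\|_*}n\ge\frac2\pi\sum_{j=1}^n\frac1{2j-1}\ge\frac2\pi\Big(1+\frac12\ln\frac{2n+1}3\Big)\ge\frac{\ln n}\pi+\frac12,$$
where the last step uses $1+\frac12\ln\frac23>\frac\pi4$. Hence $\|AD\|_*\ge n\ln(n)/\pi$.

**Step 2 (Second term).** This step follows Kalinin et al. (2025). The vector $v=\sum_{j<k}e_{1+jb}$ has $\operatorname{cost}(v,\Sigma)\le1$ and $\|Av\|^2=b\sum_{j\le k}j^2\ge nk^2/3$. By (K3), $V\ge k^2/3$.

**Step 3 (Third term).** Assume $m_2\ge1$. If $n<2g$, then $k=1$ and Step 2 suffices. Otherwise let $N=\lfloor n/(2g)\rfloor\ge n/(4g)$. For $l\in[N]$, put
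$$I_l=((l-1)g,\ lg],\qquad V_l=\operatorname{tr}(A\Sigma_{I_l}A^\top)/n .$$
Then $\sum_lV_l\le V$ and $\|Ae_{lg}\|^2\ge n/2$.

Let $s=\max(1,\lfloor m_2/8\rfloor)$, so that $m_2/16\le s\le\min(m_2,N)$. Let $J=\lfloor N/s\rfloor\ge N/(2s)$. If $s\ge2$, then $s\le k/8$, and therefore $Jg\ge n/(8s)\ge b$.

Fix $a\in[J]$ and consider the $s$ intervals $I_{a+jJ}$ with $0\le j<s$. Their right endpoints form a set in $\Pi_{k,b}$. At most $2s\le m$ leaks, all at multiples of $g$, turn these intervals into windows. By (K3),
$$1\ge\sum_j\operatorname{cost}\big(e_{(a+jJ)g},\Sigma_{I_{a+jJ}}\big)\ge\sum_j\frac1{2V_{a+jJ}}.$$
The Cauchy–Schwarz inequality gives $\sum_jV_{a+jJ}\ge s^2/2$. Summing over $a$,
$$V\ge\frac{Js^2}2\ge\frac{Ns}4\ge\frac{m_2\,n}{256\,g}.\qquad∎$$

### A.3 Mirrored factorizations

We use the inner product $\langle y,y'\rangle_C=\langle Cy,Cy'\rangle$. Both $CQ$ and $CU$ are orthogonal matrices. So the columns of $Q$ form an orthonormal basis for this inner product, and so do the columns of $U$.

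In the next two lemmas, $Q$ has the form (1) with $w_l\ge0$ and $\sum_lw_l<1$. For integers $\ell\ge0$, put
$$\varrho(\ell)=2^{-\frac12\lfloor\ell/(3\bar p)\rfloor}.$$

**Lemma 4** (Decay). *If $y$ is supported on $[1,a]$, then $\|(Cy)_{(a+\ell,n]}\|\le\varrho(\ell)\|y\|_C$. If also $y'$ is supported on $(a+\ell,n]$, then $|\langle y,y'\rangle_C|\le\varrho(\ell)\|y\|_C\|y'\|_C$.*

**Proof.** Let $u=Cy$, extended by zero outside $[n]$. For $a<j\le n$ we have $u_j=\sum_lw_lu_{j-l}$. By Cauchy–Schwarz, $u_j^2\le\sum_lw_lu_{j-l}^2$ for all $j>a$. The nonincreasing tail sums $\mathcal T(i)=\sum_{j>i}u_j^2$ therefore satisfy
$$\mathcal T(i)\le\sum_lw_l\,\mathcal T(i-l)\qquad(i\ge a).$$
Fix $i_0\ge a$, sum over $i\ge i_0+p$, and let $S=\sum_{i\ge i_0+p}\mathcal T(i)$. We obtain
$$S\le\sum_lw_l\big(S+l\,\mathcal T(i_0)\big),$$
so $S\le\bar p\,\mathcal T(i_0)$. On the other hand, $S\ge2\bar p\,\mathcal T(i_0+3\bar p)$. Thus $\mathcal T(i_0+3\bar p)\le\mathcal T(i_0)/2$, and iterating proves the first claim. The second follows because $Cy'$ is supported on $(a+\ell,n]$. ∎

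**Lemma 5** (Cost in One Window). *Let $g\ge8\bar p$ and $\varrho_0=\varrho(g-2p)\le\frac12$. Let $I=(s,t]$ be a window, and let $\mathcal V$ be the space of vectors supported on $I$, with inner product $\langle\cdot,\cdot\rangle_C$. There are orthogonal projections $P_L,P_R$ on $\mathcal V$ such that the mirrored schedule satisfies, for all $v\in\mathcal V$,*
$$\operatorname{cost}(v,\Sigma_I)\le\|v\|_C^2+\frac{\|P_Lv\|_C^2+\|P_Rv\|_C^2}{1-\varrho_0}\le\frac{2\|v\|_C^2}{1-\varrho_0}.\tag{5}$$
*Here $P_L=0$ if $s=0$, and $P_R=0$ if $t=n$. For $i\in I$, whenever the argument of $\varrho$ is nonnegative,*
$$\|P_Le_i\|_C\le\varrho(i-s-p)\|e_i\|_C,\qquad\|P_Re_i\|_C\le\varrho(t-i-p)\|e_i\|_C.\tag{6}$$

**Proof.** Let $\mathcal Q$ consist of the columns of $Q$ with index in $(s,t-p+1]$, or in all of $I$ if $t=n$. Let $\mathcal U$ consist of the columns of $U$ with index in $[s+p,t]$, or in all of $I$ if $s=0$. All these columns lie in $\mathcal V$ and are drawn during $I$. Hence
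$$\Sigma_I\succeq\tfrac12\sum_{f\in\mathcal Q}ff^\top+\tfrac12\sum_{f\in\mathcal U}ff^\top .$$
Let $P_R$ and $P_L$ project onto the orthogonal complements in $\mathcal V$ of $\mathcal Q$ and $\mathcal U$, respectively.

If $t<n$, then $\|P_Rv\|_C=\|(Cv)_{(t-p+1,n]}\|$, because $Cv$ lists the coordinates of $v$ in the columns of $Q$.

If $s>0$, the range of $P_L$ consists of the vectors supported on $I\cap(s,s+p-1]$. Indeed, such vectors are combinations of the columns of $U$ with index below $s+p$. They are therefore orthogonal to $\mathcal U$, and the dimensions match.

These two descriptions and Lemma 4 give (6). If both projections are nonzero, then $t-s\ge g$, and Lemma 4 also gives $\|P_RP_L\|\le\varrho_0$. By (K7), in every case
$$\|P_L+P_R\|\le1+\varrho_0 .$$

Put $y=(\mathbb I-\frac12(P_L+P_R))^{-1}v$. Summing over both families of columns, we have
$$v=\sum_f\frac{\langle f,y\rangle_C}{\sqrt2}\cdot\frac f{\sqrt2},\qquad\text{so}\qquad\operatorname{cost}(v,\Sigma_I)\le\frac12\sum_f\langle f,y\rangle_C^2=\langle v,y\rangle_C .$$
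For $0\le x\le1+\varrho_0$,
$$\frac1{1-x/2}\le1+\frac x{1-\varrho_0}\le\frac2{1-\varrho_0}.$$
Applying this to the eigenvalues of $P_L+P_R$ proves (5). ∎

**Proof of Theorem 3.** For the first claim, let the windows be $I=[1,t]$ and $I'=(t,n]$. The matrix $U^{-1}\Delta_I$ is supported on rows in $I$, and the corresponding columns of $U$ are drawn during $I$. Likewise, $Q^{-1}\Delta_{I'}$ is supported on rows in $I'$, and those columns of $Q$ are drawn during $I'$. The sum in (2) is therefore at most
$$2\|C\Delta_I\|_F^2+2\|C\Delta_{I'}\|_F^2=\|C(\Delta_I+\Delta_{I'})\|_F^2+\|C(\Delta_I-\Delta_{I'})\|_F^2\le2\operatorname{sens}_{k,b}(C)^2 .$$

For the second claim, apply (5) to each column of $\Delta_I$. With independent uniform signs $\epsilon_I$, the sum in (2) is at most
$$4\sum_I\|C\Delta_I\|_F^2=4\,\mathbb E\Big\|C\sum_I\epsilon_I\Delta_I\Big\|_F^2\le4\operatorname{sens}_{k,b}(C)^2.\qquad∎$$

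**Proof of Theorem 4.**

**Step 1 (Norms).** We have $B=AQ=\operatorname{LTT}(r_0,\dots,r_{p-1},r_{p-1},\dots,r_{p-1})$. By (K4), $\sum_{j<p}r_j^2\le\frac{\ln p}\pi+2$ and $r_{p-1}^2\le1/p$. Thus
$$\tfrac1n\operatorname{tr}(A\Sigma A^\top)=\tfrac1n\|B\|_F^2\le\tfrac{\ln p}\pi+2+\tfrac np .$$
The coefficients of $C$ satisfy $c_0=1$ and $c_j=\sum_{l=1}^{\min(j,p-1)}w_lc_{j-l}$. The $r_j$ satisfy the same recursion without truncation, so $0\le c_j\le r_j$, as in Kalinin et al. (2025). Summing the recursion gives $\sum_jc_j\le1/r_{p-1}$. Hence $\sum_{j\ge p}c_j^2\le r_{p-1}\sum_jc_j\le1$, and
$$\Lambda:=\max_i\|e_i\|_C^2\le\tfrac{\ln p}\pi+3 .$$

**Step 2 (Sensitivity).** By (K4), $\bar p=p$. Put $\xi=2^{1-g/(18p)}\le\frac12$. Then $\varrho(\ell)\le\xi$ whenever $\ell\ge g/3-2p$, and in particular $\varrho_0\le\xi$.

Fix $T$, an admissible $\Delta$ and a window $I=(s,t]$. Let $\Gamma$ be the matrix, in the basis $(e_i)_{i\in I}$, of the quadratic form in the middle of (5). The rows of $\Delta$ have norm at most $1$, so
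$$\operatorname{cost}(\Delta_I,\Sigma_I)\le\sum_{i,i'}|\Gamma_{i,i'}|,$$
where $i,i'$ range over the participations in $I$. There are three kinds of terms.

- If $i<i'$, then $i'-i$, $i'-s$ and $t-i$ are all at least $b\ge g$. Lemma 4 and (6) give $|\Gamma_{i,i'}|\le5\xi\Lambda$.
- If $i$ is more than $b/3$ away from every leak, then (6) gives $\Gamma_{i,i}\le(1+4\xi^2)\Lambda$.
- For any other $i$, (5) gives $\Gamma_{i,i}\le(2+4\xi)\Lambda$.

A leak is within $b/3$ of at most one participation, so the last case occurs at most $m_1$ times over all windows. Therefore $\operatorname{sens}^2\le(k+m_1+5k^2\xi)\Lambda$. Lemma 1 and Step 1 complete the proof. ∎

### A.4 Reversible noise

In this subsection, let
$$\Lambda=\max\Big\{\frac{|\mathcal K|h}\pi,\ \frac1{1-3\eta}\Big(\frac{\ln(en)}\pi+\frac12\Big)\Big\}.$$
Since $|\mathcal K|\le1+\ln(2n/\eta^2)/h$, we have $\Lambda=\frac1\pi\ln n+O(1+\ln\ln n)$ and $|\mathcal K|=O(\log n\log\log n)$.

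**Lemma 6** (Cost in One Interval). *Let $K\subseteq[n]$ be an interval of length $\ell$, and put $\sigma_K^2=\min_{t\in K}\sigma_t^2$. For $i\in K$,*
$$\operatorname{cost}(e_i,\Sigma_K)\le\frac1{\ell\sigma_K^2}+\begin{cases}\Lambda&\text{if $i$ is the midpoint of $K$},\\2\Lambda&\text{otherwise}.\end{cases}$$

**Proof.** The case $\ell=1$ follows from the white noise alone. Otherwise write $K=(s,s+\ell]$. For $u\in\mathbb R^{\ell-1}$, set $u_0=u_\ell=0$ and $(\nabla u)_j=u_j-u_{j-1}$. Then $L=\nabla\nabla^\top$ is the path Laplacian. We identify $\mathbb R^\ell$ with the vectors supported on $K$.

**Step 1 (One scale).** Fix $\kappa$ and write $\lambda=\lambda_\kappa$. Let $F$ map the draws $(z_t^\kappa)_{t\in K}$ to their contribution to $(\zeta_t^\kappa-\zeta_{t-1}^\kappa)_{t\in[n]}$. Define
$$(Ru)_j=(u_j-\lambda u_{j-1})/\sqrt\lambda,\qquad j\in[\ell].$$
The draws $Ru$ produce $\zeta^\kappa_{s+j}=u_j$ inside $K$ and zero elsewhere, so $FR=\nabla$. Since $(1+\lambda^2)/\lambda=\kappa^2+2$, we also have $R^\top R=\kappa^2\mathbb I+\nabla^\top\nabla$. The matrix $R(R^\top R)^{-1}R^\top$ is an orthogonal projection, and hence
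$$FF^\top\succeq\nabla(\kappa^2\mathbb I+\nabla^\top\nabla)^{-1}\nabla^\top=L(\kappa^2\mathbb I+L)^{-1}.$$

**Step 2 (All scales).** For $\omega>0$,
$$\sum_{\kappa\in\mathcal K}\frac{2h\kappa}\pi\cdot\frac{\omega^2}{\kappa^2+\omega^2}=\omega\cdot\frac h\pi\sum_{\kappa\in\mathcal K}\operatorname{sech}(\ln\kappa-\ln\omega).\tag{7}$$
The Fourier transform of $\operatorname{sech}$ is $y\mapsto\pi\operatorname{sech}(\pi y/2)$. Poisson summation gives, for every real $x$,
$$\frac h\pi\sum_{j\in\mathbb Z}\operatorname{sech}(jh-x)\ge1-4\sum_{l\ge1}e^{-\pi^2l/h}\ge1-\frac\eta2,$$
because $e^{-1/h}=\eta\le\frac16$. For $\omega\in[1/n,2]$, every term omitted from (7) has $|jh-\ln\omega|\ge\ln(1/\eta)$. As $h\le1$, these terms contribute at most
$$\frac{4h\eta}{\pi(1-e^{-h})}\le\frac{5\eta}2$$
to the last sum. So (7) is at least $(1-3\eta)\omega$ on $[1/n,2]$. This range contains every nonzero $\omega_j$ in (K6). Adding the white noise,
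$$\Sigma_K\succeq(1-3\eta)L^{1/2}+\sigma_K^2\,\mathbb I_K .$$

**Step 3 (The diagonal of the inverse).** Since $1/\sin x\le1/x+1$ on $(0,\pi/2]$, we have $1/\omega_j\le\frac\ell{\pi j}+\frac12$. By (K6),
$$\operatorname{cost}(e_i,\Sigma_K)\le\frac1{\ell\sigma_K^2}+\frac1{1-3\eta}\sum_{j=1}^{\ell-1}\Big(\frac2{\pi j}+\frac1\ell\Big)\cos^2\frac{\pi j(i-s-\frac12)}\ell .$$
The sum is at most $\frac2\pi\ln(e\ell)+1$. At the midpoint, $i-s-\frac12=\ell/2$ and only even $j$ contribute, so the sum is at most $\frac1\pi\ln(e\ell)+\frac12$. ∎

**Proof of Theorem 5.**

**Step 1 (Memory).** For $i>t$, row $i$ of $H_t$ equals
$$\sum_\kappa\sqrt{2h\kappa/\pi}\,(\lambda_\kappa-1)\lambda_\kappa^{i-t-1}\zeta_t^\kappa .$$
The $\lambda_\kappa$ are distinct. By invertibility of the Vandermonde matrix, the buffer and the vectors $\zeta_t^\kappa$ determine each other while $n-t\ge|\mathcal K|$, so we may store the latter. In the remaining steps we store the buffer rows themselves. Either way, $|\mathcal K|$ vectors suffice.

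**Step 2 (Sensitivity).** Fix $T$ and an admissible $\Delta$. For each participation $i$, put
$$R_i=\min\{\lfloor(b-1)/2\rfloor,\ i-1,\ n-i\},\qquad K_i^0=[i-R_i,\ i+R_i].$$
These intervals are disjoint. Let $K_i$ be the intersection of $K_i^0$ with the window containing $i$. By (K2), the sum in (2) is at most $\sum_i\operatorname{cost}(e_i,\Sigma_{K_i})$.

Each leak cuts at most one $K_i^0$. So $i$ is the midpoint of $K_i$ for all but at most $m_1$ participations. The second terms in Lemma 6 thus sum to at most $(k+m_1)\Lambda$. For the first terms, there are three cases.

- $K_i^0$ is cut on both sides of $i$. This happens at most $m_2$ times. Then $|K_i|\ge g$, and the term is at most $1/(g\sigma^2)$.
- It is not, and $R_i=\lfloor(b-1)/2\rfloor$. Then $|K_i|\ge R_i+1\ge b/2$, and the term is at most $2/(b\sigma^2)$.
- It is not, and $R_i$ is smaller. This happens at most once near each end of $[n]$. Then $|K_i|\ge R_i+1$ and $\sigma_{K_i}^2\ge\tau^2/(2R_i+1)$, so the term is at most $2/\tau^2$.

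Altogether,
$$\operatorname{sens}^2\le(k+m_1)\Lambda+\frac{2k/b+m_2/g}{\sigma^2}+\frac4{\tau^2}.\tag{8}$$

**Step 3 (Variance).** Each coordinate of $\zeta_t^\kappa$ has variance at most $\lambda_\kappa/(1-\lambda_\kappa^2)\le1/(2\kappa)$. The increments of $\zeta^\kappa$ telescope. Each coordinate of every prefix sum of the noise therefore has variance at most
$$V:=\Lambda+n\sigma^2+2\tau^2\ln(en).$$

**Step 4 (Combination).** By the choice of $\sigma$ and $\tau$, the right side of (8) equals $(k+m_1)V$. Lemma 1 gives
$$\mathcal E\le\sqrt{k+m_1}\;V=\sqrt{k+m_1}\,\Lambda+\sqrt{2k^2+m_2n/g}+\sqrt{8\ln(en)} .$$
Finally, $\Lambda=\frac1\pi\ln n+O(1+\ln\ln n)$ and $\sqrt k\,(1+\ln\ln n)=O(k+\sqrt{\ln n})$, which yields the stated bound. ∎

### A.5 Momentum and weight decay

**Proof of Lemma 2.** The singular values of $E_\beta$ lie in $[\frac12,\frac1{1-\beta}]$, and $A_{1,\beta}=E_\beta A$. Replacing $A$ by $A_{1,\beta}$ thus multiplies the error of any algorithm by a factor in this range. This gives the order bounds and the upper bound on the leading constant.

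Inequality (4) holds for any invertible workload. We have $(1-\beta)A_{1,\beta}=A-\beta E_\beta$ and $\|D\|\le1$, so
$$(1-\beta)\,\frac{\|A_{1,\beta}D\|_*}n\ge\frac{\ln n}\pi-\frac\beta{1-\beta}.$$
This gives the matching lower bound on the constant.

For $\alpha<1$, the DP-SGD schedule $\Sigma_t=e_te_t^\top$ has sensitivity $\sqrt k$ under any leakage. Its error is therefore at most $\sqrt k\,\|A_{\alpha,\beta}\|\le\sqrt k/((1-\alpha)(1-\beta))$. Conversely, $\|A_{\alpha,\beta}D\|_*\ge\operatorname{tr}(A_{\alpha,\beta}D)=n/2$, so Lemma 3 and (4) give $\mathcal E^*=\Omega(\sqrt k)$. ∎
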